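# An almost sure invariance principle for stochastic approximation with filters of almost linear length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Robbins–Monro (LMS) recursion for a filter with $d$ taps after $n$ steps, for all $d$ up to $n$ divided by a power of $\log n$. The data are linear processes with exponentially decaying coefficients, the innovations are monotone Lipschitz images of normal variables, and the gain $1/n$ is used with an input spectral density exceeding 1. We prove an almost sure invariance principle, uniformly in $d$, with error $d$ for the frequency response and, after a nonrandom centering, $\sqrt d$ for each tap, both up to logarithmic factors. For nondegenerate errors and $d\to\infty$, no coupling improves these rates by more than such factors. The centering is needed: in autoregressive prediction, the classical limit law for a single tap can break down at $d\asymp\sqrt n$.

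## 1. Introduction

Vectors in $\mathbb C^d$ are columns indexed by $0,\dots,d-1$. For a vector or a finitely supported sequence $v$, we write $|v|$ for the Euclidean norm and put

$$\hat v(\lambda)=\sum_j v_je^{ij\lambda},\qquad \|v\|=\sup_\lambda|\hat v(\lambda)|.$$

Thus $\|v\|$ is the peak of the frequency response of $v$, and $|v|\le\|v\|$. The same symbols denote the induced matrix norms.

Let $(x_t,y_t)$ be a centered stationary sequence and $Z_t=(x_t,\dots,x_{t-d+1})^T$. The best filter of length $d$ for estimating $y_t$ solves the Wiener–Hopf equation $\Gamma\theta=E(y_0Z_0)$, where $\Gamma=E(Z_0Z_0^T)$. It is learned from the data by the recursion

$$X_{n+1}=X_n+n^{-1}Z_n(y_n-Z_n^TX_n).\tag{1.1}$$

With $U_n=X_n-\theta$, $\Gamma_n=Z_nZ_n^T$, $\varepsilon_n=y_n-\theta^TZ_n$ and $V_n=\varepsilon_nZ_n$, this reads

$$U_{n+1}=(I-n^{-1}\Gamma_n)U_n+n^{-1}V_n.\tag{1.2}$$

For fixed $d$ the theory is well developed. Walk and Zsidó (1989) proved convergence under Cesàro conditions, and Heunis (1994) and Kouritzin (1996) obtained strong approximations. Berger (1997) gave general conditions under which an approximation of $\sum_{k\le n}V_k$ by a Brownian motion $W$ passes to an approximation of $nU_n$ by

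$$Y(n)=\int_0^n(s/n)^{\Gamma-I}\,dW(s).\tag{1.3}$$

However, a finite filter usually stands in for an infinite one, and its length must then increase with the sample size. We ask how long the filter may be before (1.3) ceases to describe it.

There are two obstacles. First, $|\Gamma_k|$ is of order $d$. Berger's noncommutative partial summation therefore leaves a remainder bound of order $d\sqrt{d/n}$, which is small only for $d\ll n^{1/3}$. Second, consecutive regressors share $d-1$ entries, so the range of dependence grows with the dimension.

Later work that we know of does not cover this situation.

- Li, Lou, Richter and Wu (2026) and Keslin and Wu (2026) prove strong approximations for stochastic gradient methods with constant gain.
- Agrawalla, Balasubramanian and Ghosal (2023) prove central limit theorems for linear functionals in growing dimension, with independent observations.
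- For dependent partial sums, Berkes, Liu and Wu (2014) obtain optimal rates in dimension one, and Mies and Steland (2023) let the dimension grow like a fractional power of $n$.
- For nonrecursive autoregressive fitting, Berk (1974) assumes $d^3/n\to0$; see also Jirak (2012).

For the linear processes specified in Section 2 we show the following, up to powers of $\log n$.

1. The approximation (1.3) holds for all $d\ll n$ with relative error $\sqrt{d/n}$, uniformly over frequencies. After a nonrandom centering, it holds with the same relative error for every tap.
2. For nondegenerate errors and $d\to\infty$, this error is optimal.
3. The centering has an explicit leading term of order $d$. It can dominate the fluctuations of a tap once $d\gg\sqrt n$.

The Appendix gives the analogue of the first statement for least squares.

The proof replaces partial summation by an estimate that uses only the modulated sums $\sum e^{i\alpha k}(\Gamma_k-\Gamma)$ and never the size of a single $\Gamma_k$. The device behind it is the logarithmic bound for triangular truncation [cf. Kwapień and Pełczyński (1970)], and the resulting expansion is of the kind used by Aguech, Moulines and Priouret (2000). Working in the norm $\|\cdot\|$ gives the nonlinear remainder a small Lipschitz constant, and this yields the result for single taps. The coupling combines the dyadic idea of Komlós, Major and Tusnády (1975) with the martingale embedding of Eldan, Mikulincer and Zhai (2020), after a reduction to lagged products as in Phillips and Solo (1992).

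## 2. The results

**Condition 2.1.** The vectors $\xi_t\in\mathbb R^p$, $t\in\mathbb Z$, have jointly independent coordinates with mean 0 and variance 1. Each coordinate is distributed as $\psi(\chi)$, where $\chi$ is standard normal and $\psi$ is a fixed nondecreasing Lipschitz function.

**Condition 2.2.** We have $x_t=\sum_{j\in\mathbb Z}a_j\cdot\xi_{t-j}$ and $y_t=\sum_{j\in\mathbb Z}a'_j\cdot\xi_{t-j}$, where $|a_j|+|a'_j|$ decays exponentially in $|j|$.

**Condition 2.3.** With $r(h)=E(x_hx_0)$ and $f(\lambda)=\sum_hr(h)e^{ih\lambda}$, we have $\min f>1$.

**Remark 2.1.** Normal and uniform innovations are allowed; discrete ones are not. Condition 2.2 covers stable ARMA systems, including prediction ($x_t=y_{t-1}$). The residuals $\varepsilon_t$ may be colored and may depend on the input. Using the gain $a/n$ amounts to multiplying the data by $\sqrt a$, so Condition 2.3 can be arranged whenever $\min f>0$.

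Fix $\gamma$ with $1<\gamma<\min\{3/2,\min f\}$. Since a step of (1.1) overshoots when $n\ll d$, we start the recursion from $X_m=0$, where

$$m=m_d=\text{the least power of two that is at least } d(\log 3d)^{16}.$$

Let $\Sigma=\lim_n n^{-1}\operatorname{Cov}(V_1+\dots+V_n)$. Section 4 shows that this limit exists and is bounded uniformly in $d$. The dependence of $U_n,\Gamma,\Sigma,W,Y$ on $d$ is suppressed.

**Theorem 2.1.** *Assume Conditions 2.1–2.3. The data can be defined on one probability space together with, for each $d$, an $\mathbb R^d$-valued Brownian motion $W$ of covariance $\Sigma$, so that the following holds with an absolute constant $c_0$.*

(a) *Almost surely,*

$$\sup_{d\ge1}\ \sup_{n\ge m_d}\ \frac{\|nU_n-Y(n)\|}{d\,(\log n)^{c_0}}<\infty.$$

(b) *There are nonrandom vectors $b_{d,n}$ with $\|b_{d,n}\|=O(d(\log n)^{c_0})$ and the following property. For any nonrandom sets $\mathcal U_{d,n}\subset\mathbb R^d$ of Euclidean unit vectors, of cardinality at most a fixed power of $n$, almost surely*

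$$\sup_{d\ge1}\ \sup_{n\ge m_d}\ \max_{u\in\mathcal U_{d,n}}\frac{|u^T(nU_n-b_{d,n}-Y(n))|}{\sqrt d\,(\log n)^{c_0}}<\infty.$$

**Theorem 2.2.** *Assume Conditions 2.1–2.3, and put*

$$g=\sum_{h\ge1}r(h)E(Z_h\varepsilon_0),\qquad \beta=-(\Gamma-I)^{-1}g.$$

*Then, uniformly in $d$ and $n\ge m_d$,*

$$\max_j|(b_{d,n}-d\beta)_j|=O\Big(\big[\sqrt d+d(d/n)^{\gamma-1}\big](\log n)^{c_0}\Big).$$

**Theorem 2.3.** *Assume Conditions 2.1–2.3. Let $d=d(n)\to\infty$ with $d\le n(\log n)^{-c_1}$, where $c_1$ is a sufficiently large absolute constant. Suppose that the least eigenvalue of $\Sigma$ stays bounded away from zero. Then, for any couplings of the data with Brownian motions of covariance $\Sigma$, and any nonrandom vectors $b_k$ (which may depend on $n$),*

$$P\Big(\max_{n-d\le k\le n}|kU_k-b_k-Y(k)|\ge d(\log n)^{-7}\Big)\to1.$$

**Remark 2.2.** If $\Sigma$ is bounded below, each coordinate of $Y(n)$ has variance of order $n$, and $E|Y(n)|^2\asymp nd$. Both parts of Theorem 2.1 then have relative error $\sqrt{d/n}$, up to logarithms. Since $\|v\|\ge|v|$ and $\max_j|v_j|\ge|v|/\sqrt d$, Theorem 2.3 shows that both rates are sharp up to logarithms.

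**Remark 2.3.** For fixed $d$ the error is a power of $\log n$. Berger's theorem gives at best $n^{1/3+o(1)}$ when $\sum_{k\le n}(\Gamma_k-\Gamma)$ has size $\sqrt n$. His hypotheses are much weaker, however, and our theorem does not contain his.

**Remark 2.4.** Let $y_t=\varphi y_{t-1}+\sigma\xi_t$ and $x_t=y_{t-1}$, with $0<|\varphi|<1$ and $\sigma>1+|\varphi|$. Then $\theta=(\varphi,0,\dots,0)^T$ and $\Sigma=\sigma^2\Gamma$, so Theorem 2.3 applies. Moreover $g_j=r(0)^2\varphi^{j+1}$, that is, $g=r(0)\Gamma\theta$. Since $(\Gamma-I)^{-1}\Gamma\ge I$, we get $|\beta_0|\ge r(0)|\varphi|$. For $d\le n^{1-\delta}$ with fixed $\delta>0$, Theorems 2.1 and 2.2 give

$$\sqrt n\,(X_n-\theta)_0=n^{-1/2}Y(n)_0+\frac d{\sqrt n}\,(\beta_0+o(1))+o(1)\quad\text{a.s.}$$

In this range, the uncentered approximation of the first tap thus holds if and only if $d=o(\sqrt n)$. It is known that dependence biases stochastic approximation [see, for example, Lauand and Meyn (2024)], and the form of $g$ agrees with the transfer function heuristic of Clarkson and White (1987).

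## 3. Auxiliary results

Conditions 2.1–2.3 are in force from now on. Positive constants $C,c$ may depend on the model and on $\gamma$, but not on $d$ or on time indices. When a terminal time $n$ is given, $A\lesssim B$ means $A\le C(\log n)^kB$ with an absolute constant $k$.

The letters $M,N$ denote powers of two, at least 8. We put $L=L_N=\log N$ and call $I_N=\{N,\dots,2N-1\}$ an *epoch*.

For a vector- or matrix-valued function $F$ on a set of integers, let $[F]_N$ be the infimum of $\sum_\alpha\|F_\alpha\|$ over all finite expansions

$$F(k)=\sum_\alpha e^{i\alpha k}F_\alpha\qquad(\alpha\text{ real})$$

that are valid on the part of the domain of $F$ in $[N,2N]$. This quantity is submultiplicative and dominates $\|F(k)\|$ there. We also use it with $|\cdot|$ as the underlying norm. The first lemma holds for either choice.

**Lemma 3.1** (Modulated partial summation). *Let $J\subset I_N$ be an interval, and suppose that $\|\sum_{l\in J}e^{i\alpha l}D_l\|\le\Theta$ for all real $\alpha$. Then*

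$$\Big[k\mapsto\sum_{l\in J,\ l<k}F'(l)D_lF(l)\Big]_N\le CL\,\Theta\,[F']_N[F]_N,$$

*and the same holds with $l\ge k$ in place of $l<k$. Moreover,*

$$[F]_N\le CL\Big(\|F(N)\|+\sum_{k\in I_N}\|F(k+1)-F(k)\|\Big).\tag{3.1}$$

**Proof.** The discrete Fourier expansion of a square wave of period $2N$ gives

$$1\{l<k\}=\sum_{\alpha''}c_{\alpha''}e^{i\alpha''(k-l)}\quad(-N<k-l\le N),\qquad\sum|c_{\alpha''}|\le CL.$$

This proves (3.1). After inserting expansions of $F'$ and $F$, the sum in the lemma becomes

$$\sum_{\alpha''}c_{\alpha''}e^{i\alpha''k}\sum_{\alpha,\alpha'}F'_{\alpha'}\Big(\sum_{l\in J}e^{i(\alpha+\alpha'-\alpha'')l}D_l\Big)F_\alpha,$$

and the bound follows. For $l\ge k$, use $1-1\{l<k\}$. □

Put $\Phi(k,l)=\prod_{j=l}^{k-1}(I-\Gamma/j)$ for $k\ge l$, and fix $\gamma'\in(\gamma,\min f)$.

**Lemma 3.2.** *In each of the norms $|\cdot|$, $\|\cdot\|$ and the maximal absolute row sum, the matrices $\Gamma$, $\Gamma^{-1}$, $(\Gamma-I)^{-1}$ and $(k/l)^{\gamma'}\Phi(k,l)$ are bounded by $C$. Also $\sum_j|\theta_j|\le C$.*

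**Proof.** The spectrum of $\Gamma$ lies in $[\min f,\max f]$. Surround this interval by a rectangle contained in $\{\operatorname{Re}z\ge\gamma'\}$, and let $z$ lie on its boundary.

The cyclic shift $S$ of $\mathbb C^d$ satisfies $\|S^h\|\le1+2|h|$, because at most $|h|$ coefficients wrap around and $|v_j|\le\|v\|$. Let $\Gamma^\circ=\sum_hr(h)S^h$ and $\Delta=\Gamma-\Gamma^\circ$. The absolute entries of $\Delta$ sum to at most $\sum|h\,r(h)|\le C$.

The matrix $G^\circ=(z-\Gamma^\circ)^{-1}$ is a series in the $S^h$ whose coefficients are the Fourier coefficients of the smooth function $1/(z-f)$. It is therefore bounded in all three norms. The matrix $G=(z-\Gamma)^{-1}$ has bounded entries, and

$$G-G^\circ=G^\circ(\Delta+\Delta G\Delta)G^\circ.$$

Hence the absolute entries of $G-G^\circ$ have a bounded sum, and this sum dominates all three norms.

Now apply Cauchy's formula, noting that $|1-z/j|\le\exp(-\gamma'/j+C/j^2)$. The last claim follows because $\Gamma^{-1}$ is symmetric and $\sum_j|E(y_0x_{-j})|<\infty$. □

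In particular, $\varepsilon$ is a linear process whose coefficients are absolutely summable, uniformly in $d$. We shall use four standard facts.

**(F1)** *Gaussian concentration.* If $F$ is a 1-Lipschitz function of finitely many $x_t,\varepsilon_t$, then $P(|F-EF|>s)\le2e^{-cs^2}$. Indeed, $F$ is a $C$-Lipschitz function of the underlying normal variables.

**(F2)** *The Hanson–Wright inequality* [Rudelson and Vershynin (2013)]. For $q\ge2$, the $L^q$ norm of a centered quadratic form in the innovations is at most $Cq$ times the Hilbert–Schmidt norm of its matrix. The same then holds for forms in $x$ and $\varepsilon$.

**(F3)** *Bernstein's inequality.* The supremum of a trigonometric polynomial of degree $k\ge1$ with values in a normed space is at most twice its maximum over $Ck$ equally spaced points.

**(F4)** *The inequality of Rudelson* (1999). Let $A_j$ be independent nonnegative definite matrices of order at most $e^{Cq}$, $q\ge2$, with $\sum EA_j\le I$. Put $\varrho=\|\max_j|A_j|\,\|_{L^q}$. Then

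$$\Theta:=\Big\|\,\Big|\sum(A_j-EA_j)\Big|\,\Big\|_{L^q}\le C(\sqrt{q\varrho}+q\varrho).$$

Indeed, symmetrization and the noncommutative Khintchine inequality give $\Theta\le C\sqrt{q\varrho(\Theta+1)}$.

From now on $D_k=\Gamma-\Gamma_k$. For $N\ge d$, call the epoch $I_N$ *good* if

$$\Big|\sum_{k\in J}e^{i\alpha k}D_k\Big|,\quad\Big\|\sum_{k\in J}e^{i\alpha k}D_k\Big\|,\quad\Big\|\sum_{k\in J}e^{i\alpha k}V_k\Big\|\ \le\ L^3\sqrt{Nd}\tag{3.2}$$

for all $\alpha$ and all intervals $J\subset I_N$, and if

$$\|x1_J\|,\ \|\varepsilon1_J\|\le L\sqrt{\#J}\quad\text{for all intervals }J\subset[0,2N].\tag{3.3}$$

**Lemma 3.3.** *The epoch $I_N$ is good outside an event of probability at most $Ce^{-cL^2}$.*

**Proof.** Let $A=-\sum_{k\in J}e^{i\alpha k}D_k$. On frequency responses, $A$ acts as the integral operator with kernel

$$K(\lambda,\lambda')=\sum_{j,j'}A_{jj'}e^{ij\lambda-ij'\lambda'}=\sum_{s,t}c_{st}(x_sx_t-Ex_sx_t).$$

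At most $4Nd$ of the $c_{st}$ are nonzero. Up to a factor of modulus one, each is a sum of $e^{i(\alpha+\lambda-\lambda')k}$ over an interval of at most $d$ values of $k$. By (F2),

$$\|K(\lambda,\lambda')\|_{L^q}\le Cq\sqrt{Nd}\,\min\big\{d,\ |\sin((\alpha+\lambda-\lambda')/2)|^{-1}\big\}.$$

Hence $\int|K|\,d\lambda'$ and $\int|K|\,d\lambda$ have $L^q$ norm at most $CqL\sqrt{Nd}$. Apply Markov's inequality with $q=cL^2$, then (F3) in the remaining variables, and then a union bound over the polynomially many grid points and intervals. The Schur test gives the first two bounds in (3.2).

The frequency response of $\sum_Je^{i\alpha k}V_k$ is $\sum_{k,j}e^{i\alpha k+ij\lambda}\varepsilon_kx_{k-j}$. This form is centered, since $EV_k=0$, and has at most $Nd$ coefficients, all of modulus one. So the same argument applies. Finally, (3.3) follows from (F1) and (F3). □

The last two results of this section provide the coupling.

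**Lemma 3.4.** *Let $\{0\}=\mathcal E^0\subset\mathcal E^1\subset\dots\subset\mathcal E^k\subset\mathcal E$ be Euclidean spaces, and let $T:\mathcal E\to\mathcal H$ be a linear map into another one. Let $e_j$ be the norm of the compression of $T^*T-I$ to $\mathcal E^j$. There is a linear isometry $O:\mathcal E\to\mathcal H\oplus\mathcal E$, a Borel function of $T$, such that*

$$|T\phi-O\phi|\le9e_j|\phi|\qquad\text{for }\phi\in\mathcal E^j\ominus\mathcal E^{j-1},\ 1\le j\le k.$$

**Proof.** The $e_j$ are nondecreasing. While $e_j\le1/4$, let $\Pi$ be the orthogonal projection onto $T\mathcal E^{j-1}$, and let $T_j$ be the restriction of $(I-\Pi)T$ to $\mathcal E^j\ominus\mathcal E^{j-1}$.

For $\phi$ in this space and $\phi'\in\mathcal E^{j-1}$, we have $|\langle T\phi,T\phi'\rangle|\le e_j|\phi||\phi'|$ and $|T\phi'|\ge|\phi'|/2$. Therefore $|\Pi T\phi|\le2e_j|\phi|$ and $|T_j^*T_j-I|\le2e_j$. Put $O=T_j(T_j^*T_j)^{-1/2}$ on this space. Then $|T\phi-O\phi|\le4e_j|\phi|$, and the ranges for different $j$ are orthogonal.

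On the rest of $\mathcal E$, put $O\phi=(0,\phi)$. At a level with $e_j>1/4$, the error is at most $\sqrt{2+e_j}\,|\phi|\le9e_j|\phi|$. □

List the coordinates of $\xi_t$ as $\eta_{pt},\dots,\eta_{pt+p-1}$, and realize them as $\eta_i=\psi(B_i(1))$ with independent standard Brownian motions $B_i$. We assume that countably many further independent Brownian motions are available. The variables

$$\pi_{i,0}=\frac{\eta_i^2-1}{(\operatorname{Var}\eta_i^2)^{1/2}},\qquad\pi_{i,h}=\eta_i\eta_{i-h}\quad(h\ge1)$$

are orthonormal. Here $\operatorname{Var}\eta_i^2>0$ because $\psi$ is continuous and nonconstant. Let $R_t=(\pi_{i,h}:pt\le i<pt+p,\ h\ge0)$, and let $R_t^H$ consist of the coordinates with $h\le H$.

**Proposition 3.5.** *Let $H$ be a power of two. There are independent standard normal vectors $\zeta_t$, $t\in I_N$, such that*

$$\Big\|\sum_{t\in J}\kappa\cdot(R_t^H-\zeta_t)\Big\|_{L^q}\le Cq^5\sqrt H\,|\kappa|$$

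*for all $\kappa$, all intervals $J\subset I_N$ and all $q\ge L$. They are functions of the $B_i$ with $pN\le i<2pN$ and of auxiliary Brownian motions.*

**Proof.** If $H>N$, any choice works by (F2). So let $H\le N$. Replace the $B_i$ with $i<pN$ by auxiliary copies. This changes at most $H$ of the $R_t^H$, at a cost of $Cq\sqrt H|\kappa|$.

*Step 1: embedding.* Let $\mathcal E$ be the space of real arrays $\phi=(\phi_{i,h})$ with $pN\le i<2pN$ and $0\le h\le H$, extended by zero. Put $Q(\phi)=\sum\phi_{i,h}\pi_{i,h}$. Write

$$\eta_i(s)=E(\eta_i\mid B_i(s))=\int_0^s\sigma_i\,dB_i,\qquad\pi_{i,0}=\int_0^1\tau_i\,dB_i.$$

Here $\sigma_i(s)=E(\psi'(B_i(1))\mid B_i(s))$ is bounded, and $\tau_i(s)$ is a constant multiple of $E((\psi^2)'(B_i(1))\mid B_i(s))$. Itô's formula gives $Q(\phi)=\int_0^1\tilde T_s\phi\cdot dB$, where

$$(\tilde T_s\phi)_i=\phi_{i,0}\tau_i(s)+\sigma_i(s)\sum_{h=1}^H\big(\phi_{i,h}\eta_{i-h}(s)+\phi_{i+h,h}\eta_{i+h}(s)\big).\tag{3.4}$$

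By independence, $\Lambda_s=E(\tilde T_s^*\tilde T_s)$ is diagonal. Its entries are $w_0(s)=E\tau_i(s)^2$ for $h=0$, and $w_1(s)=2E\sigma_i(s)^2\,E\eta_i(s)^2$ for $h\ge1$. Both are bounded and have integral 1 over $[0,1]$.

Both are also at least $cs$. For $w_1$ this follows from $E\psi'(\chi)>0$. For $w_0$, projection of $\tau_i(s)$ onto $1$ and $B_i(s)$ gives

$$w_0(s)\ge c\big\{[E(\psi^2)'(\chi)]^2+s\,[E\chi(\psi^2)'(\chi)]^2\big\}.$$

The two expectations cannot both vanish: if $\psi(z_0)=0$, monotonicity gives $E(\chi-z_0)(\psi^2)'(\chi)>0$.

Since $\eta_i(s)$ is a centered $C$-Lipschitz function of $B_i(s)$, the variable $\eta_i(s)/\sqrt{w_1(s)}$ is sub-Gaussian, uniformly in $s$. For $s\le1/2$, $\tau_i(s)$ is a function of $B_i(s)$ whose derivative at $z$ is $O(1+|z|)$. Hence $\|\tau_i(s)-E\tau_i(s)\|_{L^q}\le Cq\sqrt s$, a bound that is obvious for $s>1/2$. It follows that $\|\tau_i(s)/\sqrt{w_0(s)}\|_{L^q}\le Cq$.

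*Step 2: near isometry on each scale.* Put $T_s=\tilde T_s\Lambda_s^{-1/2}$, so that $E(T_s^*T_s)=I$. For a power of two $\ell\in[H,N]$, divide $I_N$ into blocks of length $\ell$. A *class* is the set of the $\ell$ indices $i$ with a given residue modulo $p$ and with $\lfloor i/p\rfloor$ in a given block.

Let $\mathcal E_\ell$ consist of the arrays whose row $\phi_{i,\cdot}$ depends only on the class of $i$. These spaces increase as $\ell$ decreases, and they are invariant under $\Lambda_s$. Let $e_\ell(s)$ be the norm of the compression of $T_s^*T_s-I$ to $\mathcal E_\ell$. We claim that

$$\|e_\ell(s)\|_{L^q}\le Cq^3\sqrt{H/\ell}.\tag{3.5}$$

Split the indices $i$ into consecutive windows $P$ of length $2H$. Let $A_P$ be the quadratic form $\sum_{i\in P}(T_s\phi)_i^2$ on $\mathcal E_\ell$. It depends only on the $B_i$ with $i$ in the $H$-neighborhood $P^+$ of $P$. Thus the forms of the odd windows are independent, and so are those of the even windows.

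The set $P^+$ meets at most $5p$ classes $\mathcal C$, and each row of $\phi\in\mathcal E_\ell$ has norm at most $|\phi|/\sqrt\ell$. In (3.4), the sum involving $\eta_{i-h}$ is, on each class, the convolution of a row with $\eta(s)1_{P^+}$. The sum involving $\eta_{i+h}$ is a sum over classes of convolutions of a reflected row with $\eta(s)1_{\mathcal C\cap P^+}$. Therefore

$$|A_P|\le\frac C\ell\Big(\sum_{i\in P}\frac{\tau_i(s)^2}{w_0(s)}+\frac{\|\eta(s)1_{P^+}\|^2+\max_{\mathcal C}\|\eta(s)1_{\mathcal C\cap P^+}\|^2}{w_1(s)}\Big).$$

By Step 1, (F3) and $q\ge L$, we get $\|\max_P|A_P|\,\|_{L^q}\le Cq^2H/\ell$. Now (F4), applied to odd and even windows separately, proves (3.5).

*Step 3: coupling.* Apply Lemma 3.4 to $T_s$ and the chain $\mathcal E_N\subset\dots\subset\mathcal E_H$, obtaining $O_s$. With an auxiliary Brownian motion $B'$ in $\mathcal E$, put

$$Q'(\phi)=\int_0^1O_s\Lambda_s^{1/2}\phi\cdot d(B,B').$$

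The quadratic variation is nonrandom, with terminal value $|\phi|^2$. So $Q'$ is a standard Gaussian linear form on $\mathcal E$, and its coefficients define the $\zeta_t$.

Let $\phi$ be the array that equals $\kappa$ at times $t\in J$ and vanishes elsewhere. Its component in $\mathcal E_N$ has norm at most $\sqrt N|\kappa|$. Its component in $\mathcal E_\ell\ominus\mathcal E_{2\ell}$ lives on at most two blocks of length $2\ell$, so it has norm at most $2\sqrt\ell|\kappa|$.

By Lemma 3.4, (3.5) and the Burkholder–Davis–Gundy inequality, each of these at most $CL$ components contributes at most $Cq^4\sqrt H|\kappa|$ to $\|Q(\phi)-Q'(\phi)\|_{L^q}$. The remaining component, in $\mathcal E\ominus\mathcal E_H$, has norm at most $2\sqrt H|\kappa|$. For it we bound $Q$ and $Q'$ separately, using (F2). □

## 4. Proof of Theorem 2.1

For a sequence $(F_l)$, put $(\mathcal SF)(k)=\sum_{m\le l<k}l^{-1}\Phi(k,l+1)F_l$. Define

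$$U^*=\Phi(\cdot,m)U_m+\mathcal SV,\qquad U^{**}=\mathcal S(DU^*).$$

By (1.2), $U=U^*+\mathcal S(DU)$.

Fix $n\ge m$ and a real unit vector $u$. For $m\le l\le n$, define the adjoint sequences by

$$v(n)=u,\qquad v(l)=(I-\Gamma_l/l)v(l+1),\qquad v^*(l)=\Phi(n,l)u.$$

Then $v=v^*+\mathcal S'v$, where $(\mathcal S'F)(l)=\sum_{l\le j<n}j^{-1}\Phi(j,l)D_jF(j+1)$.

Let $\mathcal G$ be the event that all epochs with $m\le N\le n$ are good. It is determined by $\omega=(x_t,\varepsilon_t)_{0\le t\le2n}$. Let $d_0$ be a sufficiently large constant. For $d\ge d_0$, Lemma 3.3 makes $P(\mathcal G^c)$ as small as we wish, uniformly in $n$.

**Lemma 4.1.** *Let $d\ge d_0$ and $m\le N\le n$. On $\mathcal G$, with underlying norm $\|\cdot\|$,*

$$[U]_N\lesssim(d/N)^{1/2},\qquad[U-U^*]_N\lesssim d/N,\qquad[U-U^*-U^{**}]_N\lesssim(d/N)^\gamma.\tag{4.1}$$

*With underlying norm $|\cdot|$,*

$$[v]_N\lesssim(N/n)^\gamma,\qquad[v-v^*]_N\lesssim(N/n)^\gamma(d/N)^{1/2}.\tag{4.2}$$

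**Proof.** Put $\delta_N=L_N^7\sqrt{d/N}$. The choice of $m$ gives $\sum_{N\ge m}\delta_N\le C/\log3d$. We first show that

$$[\mathcal S(DF)]_N\le C\sum_{m\le M\le N}(M/N)^\gamma\delta_M[F]_M.\tag{4.3}$$

For the terms with $l\in I_N$, write

$$l^{-1}\Phi(k,l+1)=\Phi(k,N)\cdot l^{-1}\Phi(l+1,N)^{-1}.$$

By (3.1) and Lemma 3.2, the two factors have $[\cdot]_N$ at most $CL$ and $CL/N$, respectively. Lemma 3.1 and (3.2) then bound the contribution of these terms by $CL^6\sqrt{d/N}\,[F]_N$.

The terms from an earlier epoch $I_M$ add up to $\Phi(k,N)\Phi(N,2M)$ times their sum at time $2M$. They contribute at most

$$CL_N(M/N)^{\gamma'}L_M^6\sqrt{d/M}\,[F]_M.$$

Since $L_N\le CL_M(N/M)^{\gamma'-\gamma}$, this proves (4.3).

The same argument gives $[\mathcal SV]_N\le C\sum_{M\le N}(M/N)^\gamma\delta_M$. As $\|U_m\|=\|\theta\|\le C$ and $m\lesssim d$, we obtain $[U^*]_N\lesssim\sqrt{d/N}$.

By (4.3), the map $F\mapsto\mathcal S(DF)$ contracts $\max_{N\le n}\sqrt N[F]_N$ by the factor $C\sum\delta_M\le1/2$. This gives the first bound in (4.1). The other two follow from (4.3), applied to $F=U$ and to $F=U-U^*$, because $1<\gamma<3/2$.

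For the adjoint, use $\Phi(j,l)=\Phi(l,N)^{-1}\Phi(j,N)$ and the second form of Lemma 3.1. In the same way we get

$$[\mathcal S'F]_N\le C\sum_{N\le M\le n}(N/M)^\gamma\delta_M[F]_M.$$

Thus $\mathcal S'$ contracts $\max_{N\le n}N^{-\gamma}[F]_N$ by the factor $1/2$. Since $[v^*]_N\lesssim(N/n)^\gamma$, the first bound in (4.2) follows. One more application of the last display gives the second. □

For $d\ge d_0$, define

$$b'=nE(U_n-U_n^*\mid\mathcal G),\qquad b_{d,n}=n\Phi(n,m)U_m+b'.$$

For $d<d_0$, put $b_{d,n}=0$. By (4.1) and Lemma 3.2, $\|b_{d,n}\|\lesssim d$.

**Lemma 4.2.** *Let $d\ge d_0$. On $\mathcal G$, outside an event of probability at most $2e^{-c\log^2n}$,*

$$|u^T(nU_n-nU_n^*-b')|\lesssim\sqrt d.$$

**Proof.** Regard $F=u^T(U_n-U_n^*)$ as a function of $\omega$. Take $\omega,\tilde\omega\in\mathcal G$, and mark the quantities computed from $\tilde\omega$ with a tilde. Subtracting the two recursions (1.2) gives

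$$F-\tilde F=\sum_{k=m}^{n-1}\frac1k(\tilde v-v^*)(k+1)^T(V_k-\tilde V_k)-\sum_{k=m}^{n-1}\frac1k\tilde v(k+1)^T(\Gamma_k-\tilde\Gamma_k)U_k.\tag{4.4}$$

For an interval $J\subset I_N$ and finitely supported sequences $w,w',s,s'$, we have

$$\Big|\sum_{k\in J}e^{i\alpha k}(w*s)_k(w'*s')_k\Big|\le CL\,|w|\,\|w'\|\,\min\{|s|\,\|s'\|,\ \|s\|\,|s'|\}.\tag{4.5}$$

To see this, write $1_J$ as the Fourier transform of a Dirichlet kernel, whose $L^1$ norm is at most $CL$. Then apply Parseval's identity and Hölder's inequality.

Consider the part of (4.4) that belongs to $I_N$, and restrict all data sequences to $[0,2N]$. We have

$$w^TV_k=(w*x)_k\,\varepsilon_k,\qquad w^T\Gamma_kw'=(w*x)_k(w'*x)_k.$$

Each of the differences $V_k-\tilde V_k$ and $\Gamma_k-\tilde\Gamma_k$ therefore splits into two products. In each product, one data sequence has Euclidean norm at most $|\omega-\tilde\omega|$, and the other has $\|\cdot\|\lesssim\sqrt N$ by (3.3).

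Expand $1/k$, $\tilde v-v^*$, $\tilde v$ and $U$ in exponentials, and apply (4.5) term by term. In the first sum of (4.4), take $w'$ to be the unit impulse. By (3.1) and Lemma 4.1, the epoch contributes

$$\lesssim N^{-1}(N/n)^\gamma\sqrt{d/N}\,\sqrt N\,|\omega-\tilde\omega|\le n^{-1}\sqrt d\,|\omega-\tilde\omega|.$$

Hence $nF$ has Lipschitz constant $\lesssim\sqrt d$ on $\mathcal G$. Extend it to all $\omega$ with the same constant, and apply (F1) with $s=\log n$. Since $P(\mathcal G)\ge1/2$, the mean of the extension differs from its conditional mean $u^Tb'$ by $\lesssim\sqrt d$. □

**Lemma 4.3.** *For each $d$ there is a Brownian motion $W$ of covariance $\Sigma$ such that, for every $n\ge m$ and every real unit vector $u$,*

$$|u^T(n(\mathcal SV)(n)-Y(n))|\lesssim\sqrt d$$

*outside an event of probability at most $e^{-\log^2n}$.*

**Proof.** Write $u^TZ_0=\sum\mu_i\eta_i$ and $\varepsilon_0=\sum\nu_i\eta_i$. Then $|\mu|\le C$ and $\sum|\nu_i|\le C$, and both sequences decay exponentially beyond $|i|=pd$.

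In the centered variable $u^TV_0$, the coefficient of $\pi_{i,h}$ is $\mu_i\nu_{i-h}+\mu_{i-h}\nu_i$ for $h\ge1$, and a constant times $\mu_i\nu_i$ for $h=0$. Thus

$$u^TV_k=\sum_t\kappa_t\cdot R_{k+t},$$

where the $\kappa_t$ are linear in $u$. By Young's inequality, the coordinatewise sum of the absolute values of the $\kappa_t$ has $\ell^2$ norm at most $C$. Put $\kappa=\sum_t\kappa_t$.

For an epoch with $N\ge m$, choose a power of two $H$ between $C_1(d+L)$ and $2C_1(d+L)$, with $C_1$ large. The entries of the $\kappa_t$ with $|t|>H$ or $h>H$ then have absolute sum at most $CN^{-2}$, and may be discarded. For an interval $J\subset I_N$,

$$\sum_{k\in J}(u^TV_k-\kappa\cdot R_k)=\sum_k\Big(\sum_t\kappa_t\,[1_J(k-t)-1_J(k)]\Big)\cdot R_k.$$

After the discarding, at most $4H$ of the inner sums are nonzero, and each has norm at most $C$. By (F2), the left side has $L^q$ norm at most $Cq\sqrt H$. The same estimate holds for any interval of length at most $N$. In particular $\Sigma$ exists, and $u^T\Sigma u=|\kappa|^2\le C$.

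Apply Proposition 3.5 in each epoch, with separate auxiliary Brownian motions. Complete each $\zeta_k$ by independent normal coordinates for $h>H$. All the $\zeta_k$ are then independent. Define $W$ by

$$u^T(W(k+1)-W(k))=\kappa\cdot\zeta_k\qquad(k\ge m),$$

and complete it by an independent initial piece and independent Brownian bridges. Summing over epochs, with $q=\log^2n$, gives

$$\Big\|u^T\Big(\sum_{l=m}^{k-1}V_l-W(k)+W(m)\Big)\Big\|_{L^q}\lesssim\sqrt d\qquad(m\le k\le n).\tag{4.6}$$

Now $n(\mathcal SV)(n)=\sum_{k=m}^{n-1}\Psi_kV_k$, where $\Psi_k=(n/k)\Phi(n,k+1)$ satisfies

$$\Psi_k-\Psi_{k-1}=\frac{\Psi_k(\Gamma-I)}{k-1},\qquad|\Psi_k|\le C(k/n)^{\gamma-1}.\tag{4.7}$$

So $(\Psi_k)$ has bounded variation. By partial summation and (4.6), we may replace $V_k$ by $W(k+1)-W(k)$ at a cost $\lesssim\sqrt d$ in $L^q$.

Finally, the spectral theorem gives $|\Psi_k-(s/n)^{\Gamma-I}|\le C/k$ for $s\in[k,k+1]$. The resulting sum therefore differs from $Y(n)$ by a centered Gaussian vector with variance at most $Cm$ in each direction. Markov's inequality finishes the proof. □

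**Proof of Theorem 2.1.** Since $d\le n$, the exceptional probabilities in Lemmas 4.2 and 4.3 are summable over $d$, $n$ and polynomially many $u$.

Include among the $u$ the nonzero vectors $(\cos j\lambda)_j$ and $(\sin j\lambda)_j$, normalized, for $\lambda$ in the grid of (F3). Before normalization their norms are at most $\sqrt d$. Also $\|n\Phi(n,m)U_m\|\le Cm$. Lemma 4.3 and the Borel–Cantelli lemma thus prove (a) and (b) with $U_n^*$ in place of $U_n$, and with $n\Phi(n,m)U_m$ as the centering.

By Lemma 3.3, almost surely only finitely many pairs $(d,N)$ with $N\ge m_d$ fail to be good. So for all but finitely many $d$, the event $\mathcal G$ holds for every $n$. For these $d$, (4.1) gives (a), and Lemma 4.2 gives (b).

For each remaining $d$, restart the proof of (4.1) at a power of two $m'$ beyond which all epochs are good and $\sum_{N\ge m'}\delta_N$ is small. The constants now depend on $d$, $m'$ and $U_{m'}$. Restarting changes $U_n^*$ by $O(n^{-\gamma})$. Hence $n\|U_n-U_n^*\|=O((\log n)^{c_0})$, which gives both assertions for that fixed $d$. □

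## 5. Proofs of Theorems 2.2 and 2.3

**Proof of Theorem 2.2.** The entries of $g$ and $\beta$ are bounded, so we may assume $d\ge d_0$. Put $\Theta=\sqrt d+d(d/n)^{\gamma-1}$. The entries of $n\Phi(n,m)U_m$ are $\lesssim\Theta$, so it remains to estimate $b'$.

By (4.1) and Lemma 4.2, each coordinate $F$ of $nU_n^{**}-b'$ satisfies $|F|\lesssim\Theta$ with probability as close to 1 as we wish, provided $d_0$ is large. Now $F$ is a polynomial of degree at most 4 in the $\eta_i$, and such polynomials satisfy $\|F\|_{L^4}\le C\|F\|_{L^2}$. (Expand in orthogonal polynomials of the $\eta_i$, group the terms by their largest index, and use Burkholder's inequality and induction on the degree.) The Paley–Zygmund inequality therefore gives $|EF|\lesssim\Theta$. It thus suffices to compute

$$nEU_n^{**}=\sum_{k=m}^{n-1}\Psi_kE(D_kU_k^*).\tag{5.1}$$

Put $\rho(t)=E(x_t\varepsilon_0)$. By Lemma 3.2, $\sum|\rho(t)|\le C$ and $\sum|t\rho(t)|\le Cd$. Let

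$$A^h=\frac k{k-h}\Phi(k,k-h+1).$$

The absolute row sums of $A^h$ are at most $C$, and those of $A^h-I$ are at most $Ch/k$. By stationarity,

$$-kE(D_kU_k^*)_i=\sum_{h=1}^{k-m}\sum_{j,j'}A^h_{jj'}\operatorname{Cov}(x_{h-i}x_{h-j},\,x_{-j'}\varepsilon_0).$$

The covariance equals

$$\rho(h-i)\,r(h-j+j')+r(h-i+j')\,\rho(h-j)+\operatorname{cum}(x_{h-i},x_{h-j},x_{-j'},\varepsilon_0).$$

The cumulants have absolute sum at most $C$ over $(h,j,j')$, because the filters are absolutely summable. In each of the first two terms, replacing $A^h$ by $I$ costs at most

$$\frac{Cd}k\max_{0\le j<d}\sum_{h\ge1}h|\rho(h-j)|\le\frac{Cd^2}k.$$

After this replacement, the second term contributes at most $\sum|r|\cdot\sum|\rho|\le C$. The first contributes

$$d\sum_{h=1}^{k-m}r(h)\rho(h-i)=dg_i+O(de^{-c(k-m)}).$$

Consequently $kE(D_kU_k^*)=-dg+O(1+dm/k)$, uniformly over coordinates.

Telescoping (4.7) gives, in the row sum norm,

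$$\sum_{k=m}^{n-1}\Psi_k/k=(\Gamma-I)^{-1}+O((m/n)^{\gamma-1}).$$

Substituting in (5.1), we find $nEU_n^{**}=d\beta+O(1+d(m/n)^{\gamma-1})$ in each coordinate. Since $m\lesssim d$, the theorem follows. □

**Proof of Theorem 2.3.** The idea is that four consecutive increments of $kU_k$, which comprise $4d$ numbers, are nearly determined by at most $3d$ numbers.

Put $\ell=\lfloor d/4\rfloor$ and $\delta=(\log n)^{-7}$. Let $n_i=n-(4-i)\ell$ for $0\le i\le4$, and $J_i=[n_{i-1},n_i)$. Since $d\to\infty$, we have $P(\mathcal G)\to1$. By (1.2),

$$(k+1)U_{k+1}-kU_k=V_k+U_{k+1}-\Gamma_kU_k.$$

On $\mathcal G$, (3.3) gives $|\sum_{k\in J}e^{i\alpha k}\Gamma_k|\lesssim d$ for every subinterval $J$ of $J_i$. Expand $U$ in exponentials on the at most two epochs that meet $J_i$. Then (4.1) yields

$$\Big|n_iU_{n_i}-n_{i-1}U_{n_{i-1}}-\sum_{k\in J_i}V_k\Big|\lesssim d\sqrt{d/n}.$$

Likewise, $dY=dW-(\Gamma-I)Y\,dt/t$ gives

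$$E|Y(n_i)-Y(n_{i-1})-W(n_i)+W(n_{i-1})|\le Cd\sqrt{d/n}.$$

Both errors are $o(\delta d)$ if $c_1$ is large enough.

The vector $\mathbf V=(\sum_{k\in J_i}\varepsilon_kZ_k)_{i\le4}\in\mathbb R^{4d}$ is a bilinear function of at most $2d$ values of $x$ and $d$ values of $\varepsilon$. Under (3.3), these values lie in a Euclidean ball of radius $C\sqrt d\log n$. On the set of values allowed by (3.3), the function has Lipschitz constant $C\sqrt d\log n$, because $|s*s'|\le|s|\,\|s'\|$. Hence, on $\mathcal G$, the vector $\mathbf V$ lies in a nonrandom union of at most $(C\delta^{-1}\log^2n)^{3d}$ balls of radius $\delta d$.

Suppose that the maximum in the theorem is less than $\delta d$. Then, outside an event of probability $o(1)$, the vector $\mathbf W=(W(n_i)-W(n_{i-1}))_{i\le4}$ lies in a nonrandom union of equally many balls of radius $C\delta d$.

The covariance of $\mathbf W$ is at least $cd$ times the identity. So each such ball has probability at most $(C\delta)^{4d}$, and the union has probability at most

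$$(C\delta^{-1}\log^2n)^{3d}(C\delta)^{4d}\le(C/\log n)^d\to0.\qquad\square$$

## APPENDIX

**Least squares.** The same estimates apply to the nonrecursive solution of the empirical Wiener–Hopf equation. For $n\ge2m$, let $\bar\Gamma$ and $\bar V$ be the averages of $\Gamma_k$ and $V_k$ over $m\le k<n$. The error of the least squares filter is $U_n^{LS}=\bar\Gamma^{-1}\bar V$. We set it equal to zero if $\bar\Gamma$ is singular.

**Theorem 2.1′.** *Under Conditions 2.1–2.3, both parts of Theorem 2.1 hold for $n\ge2m_d$ with $U_n^{LS}$ in place of $U_n$ and $\Gamma^{-1}W(n)$ in place of $Y(n)$, for suitable nonrandom vectors $b_{d,n}$.*

**Proof.** On $\mathcal G$, (3.2) bounds $|\bar\Gamma-\Gamma|$, $\|\bar\Gamma-\Gamma\|$ and $\|\bar V\|$ by $C(\log n)^3\sqrt{d/n}$, which is small for $d\ge d_0$. Put $v=\bar\Gamma^{-1}u$ and $v^*=\Gamma^{-1}u$. Lemma 3.2 and a Neumann series give

$$\|U_n^{LS}\|\lesssim\sqrt{d/n},\qquad\|U_n^{LS}-\Gamma^{-1}\bar V\|\lesssim d/n,\qquad|v|\le C,\qquad|v-v^*|\lesssim\sqrt{d/n}.$$

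Identity (4.4) holds for $F=u^T(U_n^{LS}-\Gamma^{-1}\bar V)$ with these constant adjoints, with $1/(n-m)$ in place of $1/k$, and with $U_n^{LS}$ in place of $U_k$. By (4.5), $nF$ again has Lipschitz constant $\lesssim\sqrt d$ on $\mathcal G$. So Lemma 4.2 carries over, with $b_{d,n}=nE(U_n^{LS}-\Gamma^{-1}\bar V\mid\mathcal G)$.

Lemma 4.3 is replaced by (4.6), since $\frac n{n-m}(W(n)-W(m))-W(n)$ has variance at most $Cm$ in each direction. The Borel–Cantelli argument is unchanged. For each of the finitely many exceptional $d$, only finitely many epochs fail to be good, so the displayed bounds hold for all large $n$. □
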